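\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Tower}{\textup{\textsc{Tower}}}

\title{Worst-Case Trajectory Length for Polynomial Dynamical Systems:\\ The Discrete Risler Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic polynomial dynamical system of degree $k$ in $d$ variables is determined by $\binom{d+k}{k}$ transitions of one trajectory. We ask how many transitions determine the future of \emph{every} trajectory. This is the unique extrapolation problem of Lagarias and Reeds. It is equivalent to the discrete Risler problem of Novikov and Yakovenko, which asks how long an orbit can stay on a hypersurface and still leave it. We show that over $\R$ and $\CC$, in each fixed dimension, the answer is a tower of exactly $\lfloor (d-1)/2\rfloor$ exponentials with $k^{\Theta(1)}$ on top. For quadratic systems the height is $d/2+O(\sqrt d)$. The upper bound holds for all polynomial maps over all fields, and lowers the complexity bound for zeroness of polynomial recursive sequences from Ackermannian to \Tower. We also prove that deciding whether two polynomial systems share a trajectory is \Tower-complete. The lower bounds come from a product identity: a squaring trajectory of logarithmic length can test invariance under a cyclic group, and such tests can be nested.
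\end{abstract}

\section{Introduction}

Equations of motion are learned from data mainly in order to predict. A learner watches a system for a while, fits a model from a prescribed class, and extrapolates. Polynomial maps are a standard choice of class \citep{brunton}, because they become linear in their parameters once the state is lifted to a vector of monomials.

For typical systems, the required observation time is well understood. \citet{tw} characterize it by the rank of the lifted features along the trajectory. Without symmetry it equals the number of features, and with symmetry it can be far smaller.

Special trajectories behave differently. The rank can stall for a long time and then grow again, so that two models agree on all the data seen so far and later separate. Hilbert's basis theorem shows that such surprises stop after a time depending only on the dimension $d$ and the degree $k$. The problem of estimating this time goes back to \citet{lr} and, in geometric form, to \citet{ny}. It is also the obstacle to testing equality of polynomial recursive sequences, where the known upper bound is Ackermannian \citep{clemente}.

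We determine its order of growth. Our lower-bound construction resembles the way \citet{tw} handle large groups. They split a representation into isotypic components and test symmetry using only logarithmically many group elements. Separately, they use the squaring map as a witness trajectory. For a suitable cyclic group, $L$ steps of squaring list $L$ elements that suffice to evaluate an isotypic projector for a group of order $2^L-1$. We let the system perform this test on itself. The exponential saving that helps the learner then becomes an exponential delay, at the price of two state variables, and the construction can be repeated.

We then prove that no system can obtain its exponentials more cheaply. Each one costs two dimensions.

Our contributions are as follows.
\begin{itemize}
\item We show that the worst-case trajectory length is a tower of height exactly $\lfloor (d-1)/2\rfloor$ in the degree, and that quadratic systems already reach height $d/2-O(\sqrt d)$.
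\item We deduce a primitive recursive algorithm for zeroness and equivalence of polynomial recursive sequences.
\item We prove that it is \Tower-complete to decide whether two polynomial systems share a trajectory, or equivalently whether a polynomial loop with equality guards can run forever.
\end{itemize}

\section{Related Work}

Worst-case extrapolation was introduced by \citet{lr} in connection with pseudorandom generators. They proved that the length is finite over every commutative ring. It equals $k+1$ when $d=1$ and $d+1$ when $k=1$, and it can exceed the number of monomials. (Remark~\ref{rem:lr} discusses a further statement.) \citet{krawczyk} used linear dependence among lifted features to bound the \emph{number} of prediction errors. That argument does not bound the time of the last error. The results of \citet{tw} concern generic systems and initial states, and do not address the worst case.

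Risler's problem asks for the largest finite order of contact between a trajectory of a polynomial vector field and a hypersurface. The answer is polynomial in the degree for fixed dimension \citep{gabrielov}. \citet{ny} studied the discrete analogue. For maps that preserve the dimension of subvarieties, they obtained a tower of height about $d$. Theirs is the closest earlier result, and we borrow from it the idea of counting components of top dimension. We remove the hypothesis on the map, halve the height, and prove a matching lower bound for general maps.

For arbitrary maps, the available estimates come from general chains of polynomial ideals, whose length can be Ackermannian \citep{moreno}. This growth is attained when an input word chooses among several maps: zeroness of polynomial automata is Ackermann-complete \citep{benedikt}. A single map gives the polynomial recursive sequences of \citet{cadilhac}. For these, \citet{clemente} prove PSPACE-hardness of zeroness, and propose a conjecture whose effective form would improve the Ackermannian upper bound. Chain arguments also yield decidability for loops with equality guards \citep{liu}. We know of no earlier non-elementary lower bound for a single map.

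Finally, using one counter to operate an exponentially larger one is a classical route to non-elementary lower bounds \citep{stockmeyer}. The difficulty here is that a polynomial map cannot branch or test for zero. The symmetry test supplies this ability.

\section{Problem Statement}

This section fixes the model and the quantity to be estimated. Background on degrees of varieties and on the class \Tower\ is in Appendix~\ref{app:prelim}.

\paragraph{Polynomial systems.}
Let $\K$ be a field, and let $\Phi:\K^d\to\K^m$ list the $m=\binom{d+k}{k}$ monomials of degree at most $k$. The class $\mathcal F_{\le k}$ consists of the maps $f=W\Phi$ with $W\in\K^{d\times m}$. The trajectory from $x_0$ is $x_t=f^t(x_0)$, and its design matrix after $T$ transitions is
\[
\mathbf\Phi_T=[\Phi(x_0),\ldots,\Phi(x_{T-1})].
\]

\paragraph{Towers.}
Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We write $\log^*x$ for the least $j$ with $\exp_j(1)\ge x$.

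\subsection{Extrapolation from a single trajectory}

A special trajectory, such as a fixed point, may never determine $W$. We therefore ask only that the data determine the rest of the trajectory.

\begin{definition}[Worst-case trajectory length]
$T_\K(d,k)$ is the least $T$ with the following property. Whenever trajectories of two systems in $\mathcal F_{\le k}$ agree at times $0,\ldots,T$, they agree at all times.
\end{definition}

\subsection{Rank saturation and escape times}

The \emph{escape time} of a polynomial $g$ along a trajectory is the least $t$ with $g(x_t)\ne0$, if there is one.

\begin{lemma}[Rank criterion]\label{lem:rank}
For a trajectory of $f\in\mathcal F_{\le k}$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every system in $\mathcal F_{\le k}$ that generates $x_0,\ldots,x_T$ generates the whole trajectory.
\item[(ii)] $\operatorname{rank}\mathbf\Phi_{T'}=\operatorname{rank}\mathbf\Phi_T$ for all $T'\ge T$.
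\item[(iii)] Every polynomial of degree at most $k$ that vanishes at $x_0,\ldots,x_{T-1}$ vanishes at every $x_t$.
\end{enumerate}
Hence $T_\K(d,k)-1$ is the supremum of the finite escape times, over all $x_0$ and all $f,g$ of degree at most $k$.
\end{lemma}

Bounding this supremum is the discrete Risler problem. The lemma also shows that $T_\K(d,k)$ is nondecreasing in $d$, in $k$, and under field extension.

\begin{tcolorbox}
\emph{How late can the design matrix of a polynomial trajectory gain rank? That is, how fast does $T_\K(d,k)$ grow?}
\end{tcolorbox}

\section{Main Results}

We state the bounds first, then explain the mechanism behind each, and end with the computational consequences. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Sample complexity of worst-case extrapolation}

\begin{theorem}[Exact tower height]\label{thm:main}
Let $d\ge1$, $k\ge2$, and $h=\lfloor (d-1)/2\rfloor$.
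\begin{enumerate}
\item[(a)] For every field $\K$,
\[
T_\K(d,k)\le\exp_h\bigl(\max\{d,k\}^{13}\bigr).
\]
\item[(b)] For $\K\in\{\R,\CC\}$ and $k\ge2d$,
\[
T_\K(d,k)\ge\exp_h(k-2d+3).
\]
\end{enumerate}
In particular, over $\R$ and $\CC$ we have $T_\K(d,k)=\exp_h(k^{\Theta(1)})$ for fixed $d$ as $k\to\infty$.
\end{theorem}

The growth in $k$ is thus polynomial in dimensions one and two, exponential in dimensions three and four, doubly exponential in dimensions five and six, and so on. Nearly the same height is reached without letting the degree grow.

\begin{theorem}[Fixed degree]\label{thm:quad}
There is an absolute constant $C$ such that, for $\K\in\{\R,\CC\}$, $d\ge1$, and $k\ge2$,
\[
\frac d2-C\sqrt d\ \le\ \log^*T_\K(d,k)\ \le\ \frac d2+\log^*(dk)+C.
\]
\end{theorem}

\subsection{Long delays from short symmetry tests}

\paragraph{An isotypic projector along a squaring trajectory.}
Let $G=\langle\gamma\rangle$ be cyclic of order $M=2^L-1$. Expanding exponents in binary gives Euler's product identity, which in the group algebra reads
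\[
\prod_{i=0}^{L-1}\bigl(1+\gamma^{2^i}\bigr)=\sum_{a=0}^{M}\gamma^a=1+M\,\Pi,
\qquad
\Pi=\frac1M\sum_{\sigma\in G}\sigma .
\]
Here $\Pi$ is the projector onto the trivial isotypic component. Apply the character $\gamma\mapsto\zeta^j$, where $\zeta=e^{2\pi \mathrm i/M}$. We obtain
\begin{equation}\label{eq:test}
\prod_{i=0}^{L-1}\bigl(1+\zeta^{j2^i}\bigr)=
\begin{cases}1+M,& M\mid j,\\ 1,& M\nmid j.\end{cases}
\end{equation}
The numbers $\zeta^{j2^i}$ form a trajectory of $z\mapsto z^2$, which returns to $\zeta^j$ after $L$ steps. So one variable can store a character while a second tests whether it is trivial. The only outside help needed is a signal every $L$ steps.

\begin{definition}[Clock]
A \emph{clock} of dimension $n$, degree $e$, and period $L$ consists of a polynomial map $f:\K^n\to\K^n$, a state $x_0$, and a polynomial $\tau$. We require $\deg f,\deg\tau\le e$, and that $\tau(x_t)=1$ if $t\equiv-1\pmod L$ and $\tau(x_t)=0$ otherwise. The times with $\tau(x_t)=1$ are its \emph{ticks}.
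\end{definition}

The escape time of $\tau$ is $L-1$, so such a clock gives $T_\K(n,e)\ge L$. We now test the $M$ characters in turn and tick only at the trivial one.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\K\in\{\R,\CC\}$. A clock of dimension $n$, degree $e$, and period $L\ge2$ extends to a clock of dimension $n+2$ and period $L(2^L-1)$. The new clock has degree $e+2$ over $\CC$ and $e+4$ over $\R$.
\end{lemma}

\begin{example}[Three variables]\label{ex:three}
Let $\tau=\binom{c}{L-1}$, a polynomial of degree $L-1$ in $c$, and let $q=p(1+z)$. Start the system
\[
(c,z,p)\longmapsto\Bigl(c+1-L\tau,\ \ z^2\bigl(1+(\zeta-1)\tau\bigr),\ \ \tau+(1-\tau)q\Bigr)
\]
at $(0,\zeta,1)$. By \eqref{eq:test}, the polynomial $\tau\cdot(q-1)$ is first nonzero at time $LM-1$. All degrees are at most $L+1$, so
\[
T_\CC(3,k)\ge(k-1)(2^{k-1}-1)\qquad(k\ge3).
\]
For $k=21$ this exceeds twenty million, whereas the generic length is $2024$.
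\end{example}

\begin{remark}[Polynomial bounds in fixed dimension]\label{rem:lr}
We recall \citet{lr} as also asserting that, over fields, the length is polynomial in the degree for every fixed dimension. We have not been able to check this against the original text. In the form just given, the statement holds for $d\le2$, and Example~\ref{ex:three} refutes it for $d\ge3$. None of our proofs relies on that paper.
\end{remark}

\subsection{Why each exponential costs two dimensions}

Suppose a trajectory stays for a long time in a variety $X$ of dimension $r$ and degree $D$, and then leaves. Follow the forward images of an irreducible variety through one of its points. As long as these images remain in $X$, they cannot repeat, since a repetition would trap the trajectory forever. Their dimension never increases, whatever the map.

At most $D$ of the images can have dimension $r$. Subvarieties of dimension $r-1$ are infinite in number, but we show that the images must visit a fixed short list of them once in every $D+1$ steps. Thus the dimension drops by two within $O(D^4)$ steps. Only then do we pay for iterating the map, which raises the degree by one exponential.

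\subsection{Computational consequences}

A \emph{polynomial recursive sequence} is a coordinate of a trajectory with $f$ and $x_0$ defined over $\Q$.

\begin{corollary}[Zeroness]\label{cor:zero}
A polynomial recursive sequence of dimension $d$ and degree at most $k$, where $k\ge2$, is identically zero if its first $\exp_{\lfloor(d-1)/2\rfloor}(\max\{d,k\}^{13})$ terms vanish. Zeroness and equivalence of such sequences belong to \Tower.
\end{corollary}

If the initial state is not given, the complexity can be determined exactly.

\begin{theorem}[Common trajectories]\label{thm:tower}
Fix $\K\in\{\R,\CC\}$. Given two polynomial maps $f,\tilde f$ in $d$ variables with rational coefficients, it is \Tower-complete to decide whether some $x_0\in\K^d$ satisfies $f^t(x_0)=\tilde f^t(x_0)$ for all $t$. The same holds for deciding whether the loop
\[
\textbf{while }\ g_1(x)=\cdots=g_s(x)=0\ \textbf{ do }\ x\gets f(x),
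\]
with rational polynomial data, runs forever on some input in $\K^d$.
\end{theorem}

\begin{tcolorbox}
Two extra variables let a polynomial system test invariance under an exponentially larger cyclic group, and so postpone new information exponentially. No other mechanism produces a higher tower. The worst-case trajectory length has one exponential for every two dimensions.
\end{tcolorbox}

\section{Conclusion and Future Work}

We have determined the tower height in the discrete Risler problem, and hence in worst-case extrapolation, over $\R$ and $\CC$. The answer is much larger than for generic systems or for continuous time.

Our lower bounds use algebraic numbers of enormous degree. They do not apply to trajectories over $\Q$, and we leave open whether zeroness of polynomial recursive sequences is elementary. We have also not determined the growth over rings with nilpotents, or the best exponent at the top of the tower. It would be interesting to know which equivariance assumptions shorten the worst-case length as much as they shorten the generic one.

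\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Degrees of varieties}

Let $\K$ be algebraically closed. A \emph{variety} is a Zariski-closed subset of $\K^d$, and $Z(g)$ is the zero set of $g$. The degree of a variety is the sum of the degrees of its irreducible components, of all dimensions. In particular, it bounds the number of components. For $g\ne0$ we have $\deg Z(g)\le\deg g$. We use the following facts \citep{heintz,hs}.
\begin{enumerate}
\item[(D1)] $\deg(X\cap Y)\le\deg X\cdot\deg Y$.
\item[(D2)] $X$ is the common zero set of polynomials of degree at most $\deg X$.
\item[(D3)] The common zero set in $\K^d$ of any family of polynomials of degree at most $e$, where $e\ge1$, has degree at most $e^d$.
\item[(D4)] $\deg\overline{\pi(X)}\le\deg X$ for every linear map $\pi$.
\end{enumerate}
Let $F:\K^d\to\K^d$ have degree at most $e$, where $e\ge1$. Its graph over $X$ is the intersection of $X\times\K^d$ with $d$ hypersurfaces of degree at most $e$. Hence (D1) and (D4) give
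\begin{equation}\label{eq:image}
\deg\overline{F(X)}\le e^d\deg X .
\end{equation}
If $X$ is irreducible, then $\overline{F(X)}$ is irreducible and has dimension at most $\dim X$. A proper subvariety of an irreducible variety has strictly smaller dimension.

\subsection{The class \Tower\ and counter machines}\label{app:cm}

\Tower\ consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$ of the input length $n$. Completeness refers to many-one reductions computable in elementary time \citep{schmitz}.

A \emph{counter machine} has finitely many counters, all initially zero, and finitely many states, including $\mathrm{start}$ and $\mathrm{halt}$. Each state $q\ne\mathrm{halt}$ carries one of two instructions:
\begin{itemize}
\item increment counter $i$ and go to $q'$;
\item if counter $i$ is zero go to $q'$, and otherwise decrement it and go to $q''$.
\end{itemize}
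Counter machines simulate Turing machines with elementary slowdown \citep{fmr}. Consequently, for a language $A$ in \Tower\ and a word $w$, one can compute in elementary time a counter machine and an integer $n$, in unary, with the following property. If $w\in A$, the machine never halts. If $w\notin A$, it halts within $\exp_n(1)$ steps.

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}

The left kernel of $\mathbf\Phi_T$ is the space of polynomials of degree at most $k$ that vanish at $x_0,\ldots,x_{T-1}$. These kernels decrease with $T$, so (ii) and (iii) are equivalent.

A system $\tilde f$ generates $x_0,\ldots,x_T$ exactly when every coordinate of $\tilde f-f$ lies in this kernel. Thus (iii) implies (i). For the converse, apply (i) to $\tilde f=f+(g,0,\ldots,0)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We may assume that $\K$ is algebraically closed. Fix $f$ and $g$ of degree at most $k$, and a trajectory along which $g$ has finite escape time $N\ge1$. Call a set $U$ \emph{invariant} if $f(U)\subseteq U$. An invariant set that contains some $x_t$ with $t\le N$ also contains $x_N$.

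\begin{lemma}[Dimension drop]\label{lem:drop}
Let $X$ be a variety with $x_N\notin X$, $\dim X\le r$, and $\deg X\le D$, where $D\ge k$. Put $B=3D^4$. Let $Y$ be an irreducible variety containing some $x_t$ with $t\le N$, and suppose that $Y_i=\overline{f^i(Y)}$ lies in $X$ for $0\le i\le B$. Then $\dim Y_B\le r-2$.
\end{lemma}

\begin{proof}
Each $Y_i$ is irreducible and $Y_{i+1}=\overline{f(Y_i)}$, so the dimensions do not increase. Suppose for contradiction that $\dim Y_i\ge r-1$ for all $i\le B$.

\emph{The $Y_i$ are distinct.} If $Y_i=Y_j$ with $i<j\le B$, then $Y_0\cup\cdots\cup Y_{j-1}$ is an invariant subset of $X$ containing $x_t$. This contradicts $x_N\notin X$.

\emph{A short list of varieties.} For each component $C$ of $X$ with $f(C)\not\subseteq X$, use (D2) to choose a polynomial $q_C$ of degree at most $D$ that vanishes on $X$ but not on all of $f(C)$. Let $\mathcal S$ consist of
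\begin{enumerate}
\item[(1)] the components $C$ of $X$;
\item[(2)] the varieties $\overline{f(C)}$, for each such $C$;
\item[(3)] the components of $C\cap Z(q_C\circ f)$, for each $C$ with $f(C)\not\subseteq X$.
\end{enumerate}
By (D1), the third group has at most $\sum_C kD\deg C\le kD^2$ members. Hence $|\mathcal S|\le2D+D^3$.

\emph{Any $D+1$ consecutive terms include a member of $\mathcal S$.} Suppose that none of $Y_i,\ldots,Y_{i+D}$ belongs to $\mathcal S$, where $i+D\le B$. We construct $r$-dimensional components $C_j\supseteq Y_j$ of $X$, for $i\le j\le i+D$, with $C_{j+1}=\overline{f(C_j)}$.

Let $C_i$ be any component containing $Y_i$. By (1) the inclusion is strict, so $\dim C_i=r$. Now suppose $C_j$ has been constructed and $j<i+D$. If $f(C_j)\not\subseteq X$, then $f(Y_j)\subseteq X$ gives
\[
Y_j\subseteq C_j\cap Z(q_{C_j}\circ f).
\]
The right side has dimension at most $r-1$, so $Y_j$ is one of its components. This is excluded by (3). Therefore $C_{j+1}=\overline{f(C_j)}$ is an irreducible subvariety of $X$. It contains $Y_{j+1}$, and by (2) the inclusion is strict. So it has dimension $r$ and is a component of $X$, which completes the construction.

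Since $X$ has at most $D$ components, $C_j=C_l$ for some $i\le j<l\le i+D$. Then
\[
Y_0\cup\cdots\cup Y_{i-1}\cup C_i\cup\cdots\cup C_{l-1}
\]
is an invariant subset of $X$ containing $x_t$, a contradiction.

\emph{Counting.} Since $D\ge2$,
\[
(D+1)(|\mathcal S|+1)\le(D+1)(D^3+2D+1)\le3D^4=B.
\]
So $Y_0,\ldots,Y_B$ contains $|\mathcal S|+1$ disjoint blocks of $D+1$ consecutive terms. Each block includes a member of $\mathcal S$, and these members are distinct. This is impossible.
\end{proof}

Say that a variety $X$ \emph{carries the trajectory from time $a$} if $x_t\in X$ for $a\le t<N$ and $x_N\notin X$.

\begin{lemma}[Descent]\label{lem:descent}
Suppose $X$ carries the trajectory from time $a$, with $\dim X\le r$ and $\deg X\le D$, where $D\ge\max\{d,k\}$. If $N>a+3D^4$, then some nonempty variety $X'$ with $\dim X'\le r-2$ and $\deg X'\le2^{7D^6}$ carries the trajectory from time $a+3D^4$.
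\end{lemma}

\begin{proof}
Put $B=3D^4$ and
\[
V=\{x: f^i(x)\in X\text{ for }0\le i\le B\}.
\]
By (D2), $V$ is cut out by polynomials of degree at most $Dk^B$. By (D3), $\deg V\le(Dk^B)^d$.

The variety $V$ contains $x_t$ for $a\le t<N-B$. Let $U$ be the union of those components of $V$ that contain at least one of these points, and put $X'=\overline{f^B(U)}$. Then $X'\subseteq X$, and $X'$ contains $x_t$ for $a+B\le t<N$. Applying Lemma~\ref{lem:drop} to each component of $U$ gives $\dim X'\le r-2$. Finally, by \eqref{eq:image},
\[
\deg X'\le k^{Bd}(Dk^B)^d\le D^{D(1+6D^4)}\le2^{7D^6}.\qedhere
\]
\end{proof}

To finish the proof, define
\[
D_0=\max\{d,k\},\quad D_{j+1}=2^{7D_j^6},\qquad a_0=0,\quad a_{j+1}=a_j+3D_j^4 .
\]
The variety $Z(g)$ carries the trajectory from time $0$. It has dimension at most $d-1$ and degree at most $D_0$. If $N>a_{h+1}$, then Lemma~\ref{lem:descent} applies $h+1$ times. It produces a nonempty variety of dimension at most $d-1-2(h+1)<0$, which is absurd. Since $D_{j+1}\ge2D_j$, we conclude that
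\[
N+1\le a_{h+1}+1\le6D_h^4+1\le D_h^{13}.
\]
Moreover $D_{j+1}^{13}=2^{91D_j^6}\le2^{D_j^{13}}$, because $D_j^7\ge128$. Hence $D_h^{13}\le\exp_h(D_0^{13})$, and Lemma~\ref{lem:rank} gives the claim. \qed

\subsection{Proofs of Lemma~\ref{lem:amp} and Theorem~\ref{thm:main}(b)}

Let $(f,x_0,\tau)$ be the given clock and put $M=2^L-1$. We keep its dynamics and adjoin two variables $z,p$. A superscript $+$ denotes the value at the next time. For $j\ge1$, \emph{block $j$} consists of the times $(j-1)L,\ldots,jL-1$. The old clock ticks exactly at the last time of each block.

\paragraph{The complex case.}
Let $\zeta=e^{2\pi\mathrm i/M}$ and $q=p(1+z)$. Define
\[
z^+=z^2\bigl(1+(\zeta-1)\tau\bigr),\qquad p^+=\tau+(1-\tau)q,\qquad \tau'=\tau\,\frac{q-1}{M},
\]
and start at $(z,p)=(\zeta,1)$. These polynomials have degree at most $e+2$.

We claim that block $j$ begins at $(\zeta^j,1)$. If it does, then after $i\le L-1$ steps within the block,
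\[
z=\zeta^{j2^i},\qquad p=\prod_{l<i}\bigl(1+\zeta^{j2^l}\bigr).
\]
At the tick, $q$ is therefore the product in \eqref{eq:test}. The next state is $(\zeta^{j2^L+1},1)=(\zeta^{j+1},1)$, which proves the claim by induction. By \eqref{eq:test}, $\tau'$ equals $1$ at the end of block $j$ when $M\mid j$, and vanishes at all other times. So the new clock has period $LM$.

\paragraph{The real case.}
We replace squaring by angle doubling, and let $p$ also store the sine of the angle. Put $\alpha=2\pi/M$ and
\[
\hat z=2z^2-1,\qquad \hat p=2pz,\qquad
\chi=\frac{(\hat p-1)^2+\hat z^2-1}{M^2},\qquad \sigma=\hat p-1-M\chi .
\]
Define
\begin{equation}\label{eq:real}
\begin{aligned}
z^+&=(1-\tau)\hat z+\tau\,(\hat z\cos\alpha-\sigma\sin\alpha),\\
p^+&=(1-\tau)\hat p+\tau\,(1+\sigma\cos\alpha+\hat z\sin\alpha),\\
\tau'&=\tau\chi,
\end{aligned}
\end{equation}
and start at $(\cos\alpha,1+\sin\alpha)$. The degrees are at most $e+4$.

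Suppose block $j$ begins at $(\cos\theta,1+\sin\theta)$ with $\theta=j\alpha$. Since $2^L\theta\equiv\theta\pmod{2\pi}$, at the tick we have
\[
\hat z=\cos\theta,\qquad \hat p=(1+\sin\theta)\lambda,\qquad\text{where }\ \lambda=\prod_{i<L}2\cos(2^i\theta).
\]
The double-angle formula gives $\lambda\sin\theta=\sin(2^L\theta)=\sin\theta$. There are two cases.
\begin{itemize}
\item If $M\nmid j$, then $\sin\theta\ne0$ because $M$ is odd. Hence $\lambda=1$, $\chi=0$, and $\sigma=\sin\theta$.
\item If $M\mid j$, then $\hat z=1$ and $\hat p=2^L=M+1$. Hence $\chi=1$ and $\sigma=0=\sin\theta$.
\end{itemize}
In both cases the next block begins at $(\cos(\theta+\alpha),1+\sin(\theta+\alpha))$. By induction, $\tau'$ defines a clock of period $LM$. This proves Lemma~\ref{lem:amp}. \qed

\paragraph{Iteration.}
For $L_0\ge2$, take $\tau_0(c)=\binom{c}{L_0-1}$ and the map $c\mapsto c+1-L_0\tau_0(c)$, started at $0$. Its trajectory cycles through $0,\ldots,L_0-1$. This is a real clock of dimension one, degree $L_0-1$, and period $L_0$.

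Apply Lemma~\ref{lem:amp} $h$ times. Since $L(2^L-1)\ge2^L$ for $L\ge2$, the result is a real clock of dimension $2h+1\le d$, degree $L_0-1+4h$, and period at least $\exp_h(L_0)$. Choose $L_0=k-2d+3$. As $4h\le2d-2$, the degree is at most $k$. This proves Theorem~\ref{thm:main}(b) over $\R$, and hence over $\CC$. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}

The upper bound follows from Theorem~\ref{thm:main}(a). For the lower bound, by monotonicity it suffices to construct, for each $h\ge1$, a real clock of degree two, dimension $2h+O(\sqrt h)$, and period at least $\exp_h(2)$.

Take the real clock just constructed, with $L_0=2$ and $h$ amplifications. Call its base variable $b$, its pairs $(z_l,p_l)$, and its period $L_h\ge\exp_h(2)$. One step of this clock can be computed by the following \emph{pass}, using an extra register $\kappa$.
\begin{enumerate}
\item Set $\kappa\gets b$ and then $b\gets1-b$.
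\item For $l=1,\ldots,h$, replace $(z_l,p_l,\kappa)$ by the values $(z^+,p^+,\tau')$ in \eqref{eq:real}, with $\tau=\kappa$ and with the constants of level $l$.
\end{enumerate}
At the end of pass $t$, counting from zero, $\kappa$ equals $1$ if $t\equiv-1\pmod{L_h}$ and $0$ otherwise. We implement the passes by one quadratic map.

\paragraph{A periodic program.}
Store the $h$ pairs in a cyclic queue. Add a bounded number of working registers, including $b,\kappa,u,v$, and one more register $\mu$ that is updated by $\mu^+=uv$ at every time. Let $y$ be the vector of all registers other than $\mu$. An \emph{instruction} is an update $y^+=A(y,\mu)$ of one of two kinds:
\begin{itemize}
\item rotate the queue by one pair;
\item replace the working registers and the front pair by affine functions of these registers and $\mu$.
\end{itemize}
In each case the other entries of $y$ are unchanged. A multiplication takes three instructions: load $u$ and $v$, wait, and read $\mu$. So each level takes a bounded number of instructions, the last being a rotation, and a pass takes $O(h)$. Append at least one idle instruction so that a pass has length $P=a(a+1)$ with $a=O(\sqrt h)$.

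Every instruction of the second kind differs from the idle one by an affine map that reads and writes a fixed bounded set of registers. Hence all instructions lie in the span of affine maps $B_1,\ldots,B_s$, with $s$ bounded independently of $h$. Repeating the pass forever, the instruction at time $t$ is $\sum_{j=1}^s\theta_j(t)B_j$, where each $\theta_j$ is $P$-periodic. Let $\theta_0(t)$ be the indicator of $t\equiv-1\pmod P$.

\paragraph{Removing the time dependence.}
Add vectors $\xi\in\R^a$ and $\eta\in\R^{a+1}$. Start each at a standard basis vector and shift it cyclically at every step. By the Chinese remainder theorem, the products $\xi_i\eta_l$ are the indicators of the residue classes of $t$ modulo $P$. So there are bilinear forms $\beta_j$ such that $\beta_j(\xi,\eta)=\theta_j(t+1)$ at time $t$.

Add registers $\vartheta_0,\ldots,\vartheta_s$, started at $\vartheta_j=\theta_j(0)$, and set
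\[
\vartheta_j^+=\beta_j(\xi,\eta),\qquad y^+=\sum_{j=1}^s\vartheta_jB_j(y,\mu),\qquad \mu^+=uv .
\]
Then $\vartheta_j=\theta_j(t)$ at every time $t$, so this autonomous quadratic system runs the program. Together with the quadratic polynomial $\vartheta_0\kappa$, it is a clock of period $PL_h$. Its dimension is $2h+2a+O(1)=2h+O(\sqrt h)$. \qed

\subsection{Proofs of Corollary~\ref{cor:zero} and Theorem~\ref{thm:tower}}

Let $T$ be the upper bound in Theorem~\ref{thm:main}(a).

\paragraph{Zeroness.}
Apply Lemma~\ref{lem:rank}(iii) to a coordinate function. The first $T$ states can be computed exactly in time elementary in $T$ and the input length, so zeroness is in \Tower. For equivalence, run the two systems side by side and test the difference of the two coordinates. This proves Corollary~\ref{cor:zero}. \qed

\paragraph{Equivalence of the two problems, and membership.}
Two maps share the trajectory from $x_0$ exactly when the loop with update $f$ and guard $f-\tilde f=0$ runs forever from $x_0$. Conversely, a loop with guards $g=(g_1,\ldots,g_s)$ has an infinite run exactly when the maps $(x,y)\mapsto(f(x),0)$ and $(x,y)\mapsto(f(x),g(x))$ share a trajectory. So we consider only loops.

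By Lemma~\ref{lem:rank} and Theorem~\ref{thm:main}(a), an infinite run exists if and only if the equations $g_i(f^t(x))=0$, for $i\le s$ and $t<T$, have a common solution. Over $\R$ this is decidable in time elementary in the size of the system \citep{canny}. Taking real and imaginary parts reduces the complex problem to the real one. Thus both problems are in \Tower, and it remains to prove hardness over $\CC$.

Take a counter machine and an integer $n$ as in Appendix~\ref{app:cm}. We build a loop that has an infinite run exactly when the machine never halts. The coefficients must be rational, so the input will supply the roots of unity and the guards will verify them.

\paragraph{A tester.}
For polynomials $\tau$ and $u$, a \emph{tester with signal $\tau$ and load $u$} consists of three new variables $y,z,p$. Its output is $\chi=p(1+z)/2$, and its updates are
\[
y^+=(1-\tau)y+\tau u,\qquad z^+=(1-\tau)z^2+\tau u,\qquad p^+=(1-\tau)\chi+\tau .
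\]
Suppose $\tau$ equals $1$ at times $t$ and $t+L$, and vanishes in between. Then at time $t+L$, the variable $y$ holds the value that $u$ had at time $t$, and
\begin{equation}\label{eq:tester}
z=y^{2^{L-1}},\qquad \chi=\prod_{i<L}\frac{1+y^{2^i}}2=2^{-L}\sum_{a=0}^{2^L-1}y^a .
\end{equation}
If moreover $y^{2^L}=1$, then $\chi=1$ when $y=1$, and $\chi=0$ otherwise.

\paragraph{Guarded clocks.}
Put $\tau_0=1$, $L_0=1$, and $L_{j+1}=L_j2^{L_j}$. For $j=0,\ldots,n$, add a variable $\zeta_j$ with $\zeta_j^+=\zeta_j$, and two testers with signal $\tau_j$.
\begin{itemize}
\item The first, $(y_j',z_j',p_j')$, has load $\zeta_j$. We impose the guard $\tau_j(z_j'+1)=0$.
\item The second, $(y_j,z_j,p_j)$, has load $\zeta_jy_j$ and output $\chi_j$. We impose the guard $\tau_j(z_j^2-1)=0$.
\end{itemize}
Define $\tau_{j+1}=\tau_j\chi_j$.

We claim that along any infinite run, from some time on, $\tau_j$ equals $1$ on one residue class modulo $L_j$ and $0$ elsewhere. This is clear for $j=0$. Assume it for $j$, and apply \eqref{eq:tester} at all sufficiently late ticks of $\tau_j$. The first guard gives $\zeta_j^{2^{L_j-1}}=-1$, so $\zeta_j$ has order exactly $2^{L_j}$. The second guard gives $y_j^{2^{L_j}}=1$. From one tick to the next, $y_j$ is multiplied by $\zeta_j$. Hence $\chi_j=1$ at every $2^{L_j}$-th tick and $\chi_j=0$ at the others. This proves the claim for $j+1$.

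\paragraph{Simulating the machine.}
Put $M=2^{L_n}$, so that $M>\exp_n(1)$. Add a variable $\omega$ with $\omega^+=\omega$ and the guard $\omega\zeta_n=1$. Add a vector $w=(w_q)$ indexed by the states of the machine, and write $e_q$ for the standard basis vectors. For each counter $i$, add a tester with signal $\tau_n$, first variable $c_i$, output $\psi_i$, and load
\[
\tau_{n+1}+(1-\tau_{n+1})\,c_i\sum_q w_q\,\rho_{q,i}.
\]
Update $w$ by
\[
w^+=(1-\tau_n)w+\tau_{n+1}e_{\mathrm{start}}+(\tau_n-\tau_{n+1})\sum_qw_q\nu_q .
\]
The polynomials $\rho_{q,i}$ and vectors $\nu_q$ encode the instructions.
\begin{itemize}
\item If $q$ increments counter $i$, then $\rho_{q,i}=\zeta_n$ and $\nu_q=e_{q'}$.
\item If $q$ tests counter $i$, then $\rho_{q,i}=\psi_i+(1-\psi_i)\omega$ and $\nu_q=\psi_ie_{q'}+(1-\psi_i)e_{q''}$.
\item All other $\rho_{q,i}$ equal $1$, and $\nu_{\mathrm{halt}}=e_{\mathrm{halt}}$.
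\end{itemize}
The last guard is $w_{\mathrm{halt}}=0$. The number of variables is linear in $n$ and the size of the machine, and all degrees are $O(n)$. So the loop can be written down in elementary time.

\paragraph{Correctness.}
Consider an infinite run and a sufficiently late tick of $\tau_{n+1}$. This tick resets $w$ to $e_{\mathrm{start}}$ and every $c_i$ to $1$. Number the following ticks of $\tau_n$ by $l=0,\ldots,M-1$. Only the last of them is a tick of $\tau_{n+1}$.

By induction on $l$, at tick $l$ we have $w=e_q$ and $c_i=\zeta_n^{v_i}$, where $q$ and $v_i$ are the state and counter values of the machine after $l$ steps. Indeed $0\le v_i\le l<M$, so by \eqref{eq:tester} the output $\psi_i$ is the indicator of $v_i=0$. For $l<M-1$, the updates therefore execute the next instruction. The last guard now shows that the machine does not halt within $M-1\ge\exp_n(1)$ steps. Hence it never halts.

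Conversely, suppose the machine never halts. Choose each $\zeta_j$ to be a primitive $2^{L_j}$-th root of unity, and let $\omega=\zeta_n^{-1}$. Start both testers of level $j$ at $(\zeta_j,\zeta_j,1)$, start the counter testers at $(1,1,1)$, and start $w$ at $e_{\mathrm{start}}$.

By induction on $j$, the signal $\tau_j$ ticks exactly at the times $t\equiv-1\pmod{L_j}$, and $y_j=\zeta_j^{\,l}$ at time $lL_j-1$. By \eqref{eq:tester}, the clock guards always hold. The simulation repeats the first $M$ configurations of the machine forever, so the last guard holds too. The run is therefore infinite, which proves Theorem~\ref{thm:tower}. \qed

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d,\ k$ & State dimension and degree bound\\
$\mathbf\Phi_T$ & Design matrix of the first $T$ transitions\\
$T_\K(d,k)$ & Worst-case trajectory length over $\K$\\
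$\exp_h,\ \log^*$ & Tower of $h$ exponentials, and the iterated logarithm\\
$\tau,\ L$ & Signal and period of a clock\\
$M$ & Order of the cyclic group being tested\\
$N$ & Escape time\\
$D,\ r$ & Bounds on the degree and dimension of a variety\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
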